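# A Sum Rule for State Estimation over Broadcast Channels with Privately Informed Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleymani and Gündüz proposed a value-of-information rule for broadcasting a Gauss–Markov source over packet-erasure links, and asked for an extension to receivers with private information. We bound what any such extension can achieve when the source is scalar, the encoder observes it exactly, and each monitor has its own Gaussian sensor of precision $r$. For a stable or marginally stable source, the reduction in mean square error due to data-dependent scheduling, integrated over all $r$, is at most $26(p+1/N)\ln(\mathrm e/p)$. Here $p$ is the packet arrival frequency and $N$ is the horizon. The order $p\ln(1/p)$ is attained, and the bound fails for unstable sources.

For accurate private sensors and links with a common erasure rate, we find the exact constant. Over a wide range of precisions, the normalized gain curves attainable by one policy are asymptotically constrained only by their area, which is at most an explicit number $B$. For $M$ monitors with widely separated precisions, the best gain that can be guaranteed to all of them is $(B+o(1))/(\mathrm eM)$ as $M\to\infty$. The policies attaining these limits oscillate on many scales. Policies with a bounded number of thresholds gain nothing in these limits.

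## I. Introduction

An encoder that looks at its data before deciding whether to transmit benefits in two ways. It spends packets when the error is large, and its silence tells the receiver something about the state. Soleymani and Gündüz [1] studied such encoders on a packet-erasure broadcast channel. They proposed transmitting whenever a *dissemination value of information*, which aggregates the benefit over the monitors, is nonnegative. Their monitors see nothing but the channel output, and their conclusion names receivers with private information as the next case to study.

The present article treats that case, taking the private information to be each monitor's own noisy measurements of the source. The benefit of data-dependent scheduling then behaves as a fixed budget. A schedule can be tuned to help a monitor of any one precision, but monitors of different precisions must share the help. This resembles the waterbed effect in Bode's sensitivity integral, with sensor precision in place of frequency.

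### A. Related Work

Three classes of studies are relevant. The first concerns *remote estimation*. Åström and Bernhardsson [2] showed that level-triggered sampling of a Wiener process divides the error of periodic sampling by three. Threshold policies are jointly optimal with Kalman-like estimators for scalar sources over ideal and erasure channels [3], [4]. The information carried by timing and silence is examined in [5]–[7]. In these studies and in [1], the receivers have no sensors of their own.

The second class concerns *coding with side information*. Binning goes back to Wyner and Ziv [8], its periodic form is developed in [9], and decoders with unequal side information appear in [10]. Multiscale quantizers for side information of unknown quality, and for one-bit mean estimation, are used in [11], [12]. These studies constrain the number of bits. Here packets are unrestricted and only their frequency is limited.

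The third class concerns *identities between information and estimation*. The I-MMSE relation [13] expresses mutual information as an area under an error curve, and it forces tradeoffs between signal-to-noise ratios [14]. For a single time slot, our area bound is essentially this relation. We also use Stam's inequality [15] and the log-convexity of Fisher information on the line, due to Ledoux, Nair, and Wang [17] following Cheng and Geng [16]. Our bound on selection bias follows an argument of Russo and Zou [18], and our construction is a bounded variant of a Riesz product [19].

### B. Contributions and Outline

We prove a sum rule for causal estimation of a scalar source that is not unstable. It holds for all schedules, packet contents, and decoders. At high precision we determine its sharp form for any scalar source, and construct matching policies. We know of no earlier bound of this kind for privately informed monitors. The optimality claims of [1] are not used.

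Section II formulates the problems, Section III states the results, and Section IV derives them. Section V evaluates the bounds numerically, and Section VI concludes. Auxiliary lemmas are in the Appendix.

### C. Preliminaries

We write $[y]_+=\max\{y,0\}$ and $\ell(y)=y\ln y$, with $\ell(0)=0$. The density of $\mathcal N(0,t)$ is $\varphi_t$, and $\varphi=\varphi_1$. Entropy, differential entropy, and mutual information are $\mathsf H$, $\mathsf h$, and $\mathsf I$, in nats. The Fisher information $\mathsf J(\mu)=\int\mu'^2/\mu$ is also applied to unnormalized densities. It is positively homogeneous and, by the Cauchy–Schwarz inequality, subadditive.

## II. Problem Statement

The source and the private sensor of a monitor with precision $r>0$ satisfy

$$x_k=ax_{k-1}+w_k,\qquad s_k=x_k+v_k/\sqrt r,\qquad k=1,\dots,N,$$

where $x_0=0$ and all $w_k,v_k$ are independent standard Gaussian variables.

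The channel has finitely many links, one per monitor. The variables $\gamma_{i,k}\in\{0,1\}$ are i.i.d. and independent of the noises, with $\mathsf P(\gamma_{i,k}=0)=\lambda\in[0,1)$. At time $k$ the encoder knows $x_{1:k}$, all earlier $\gamma_{i,j}$, and an independent random seed $\zeta$. It does not see the private measurements.

A *policy* specifies a decision $u_k\in\{0,1\}$ and a message, both arbitrary Borel functions of the encoder's information. The output $z_{i,k}$ of link $i$ is the message if $h_{i,k}:=u_k\gamma_{i,k}=1$, and an erasure symbol otherwise. Every monitor uses the exact conditional mean, so its error is

$$D_i(r)=\frac1N\sum_{k=1}^N\mathsf E\big(x_k-\mathsf E[x_k\mid z_{i,1:k},s_{1:k}]\big)^2 .$$

The frequencies of transmission, arrival, and non-arrival are

$$R=\frac1N\sum_{k=1}^N\mathsf E u_k,\qquad p=(1-\lambda)R,\qquad q=1-p .$$

We assume $0<R<1$. In [1], packets are delayed by one step. Delaying both packets and private measurements replaces $D_i$ by $a^2D_i+1$, so we omit the delay.

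*Problem 1:* The precision of a monitor is unknown to the encoder. Determine how far one policy can lower the whole curve $r\mapsto D_i(r)$.

*Problem 2:* There are $M$ monitors with known precisions $r_1<\dots<r_M$. Minimize $\max_i r_iD_i(r_i)$ over policies with frequency $R$.

The factor $r_i$ measures each error against the noise variance of that monitor's sensor.

## III. Main Results

**Definition 1 (Blind twin).** A policy is *blind* if its decisions do not depend on the source. The *blind twin* of a policy runs the same scheduling rule on an independent copy of the source, and sends the true $x_k$ whenever that rule transmits. Its error is denoted by $\bar D_i(r)$.

A policy and its twin have the same joint law of transmissions and losses. They therefore have the same communication cost.

**Definition 2 (Gains and budget).** The *gain*, the *normalized gain*, and the *budget* are

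$$G_i(r)=\bar D_i(r)-D_i(r),\qquad g_i(r)=q-rD_i(r),\qquad B=2\big(R\,\ell(\lambda)-\ell(q)\big).$$

Since $q=R\lambda+(1-R)$, strict convexity of $\ell$ gives $B>0$. Also $B\le2/\mathrm e$. Every blind policy has error at least $q/(1+r)$, as is seen by revealing the past to the monitor. The twin has error at most $q/r$, as is seen by using $s_k$ when nothing arrives. Hence

$$g_i(r)-1/r\le rG_i(r)\le g_i(r).\tag{1}$$

Up to $1/r$, then, $g_i$ is also the normalized advantage over the best blind policy.

**Theorem 1.**

*(a) If $|a|\le1$, then for every policy and every link,*

$$\int_0^\infty[G_i(r)]_+\,dr\le26\Big(p+\frac1N\Big)\ln\frac{\mathrm e}{p}.$$

*(b) If $|a|\le1$, the policy that sends $x_k$ when $|w_k|>\tau$, where $\mathsf P(|w_k|>\tau)=R$, has $\int_0^\infty G_i\,dr\ge p\tau^2/2$. This is $(1+o(1))\,p\ln(1/p)$ as $R\to0$ with $\lambda$ fixed.*

*(c) If $|a|>1$ and $\lambda=0$, then for every $N$ some policy has $p\le1/N$ and $\int_0^\infty G_i\,dr\ge q(1-a^{-2})^2/3$.*

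*Proof:* See Section IV.

**Theorem 2.** *Fix any $a\in\mathbb R$, and fix $\lambda$ and $R$.*

*(a) For every policy with frequency $R$ and every $r_0>0$,*

$$\int_{r_0}^\infty\max_i\,[g_i(r)]_+\,\frac{dr}r\le B+\frac q{r_0}.$$

*(b) Let $\chi:[1,2]\to[0,\infty)$ be continuous, and consider the requirement*

$$g_i(K^y)\ge\frac{\chi(y)}{\ln K}\quad\text{for all }y\in[1,2]\text{ and all }i.\tag{2}$$

*If $\int_1^2\chi<B$, then for all large $K$ and all $N\ge(\ln K)^2$, some policy with frequency $R$ satisfies (2). If $\int_1^2\chi>B$, then for all large $K$ none does, whatever $N$ is.*

*Proof:* See Section IV.

**Theorem 3.** *Fix any $a\in\mathbb R$, and fix $\lambda$, $R$, and $N$. Let $r_i=L^i$, and let $\Psi_M$ be any limit point, as $L\to\infty$, of the optimal value of Problem 2.*

*(a) For every $M$, $\Psi_M\ge q-B/(\mathrm eM)$. As $M\to\infty$,*

$$\Psi_M=q-\frac{B+o(1)}{\mathrm eM}.$$

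*(b) For every $M$,*

$$\lambda+(1-\lambda)(1-R)^{1+2/M}\le\Psi_M\le64\big(\lambda+(1-R)^{1+2/M}\big)\Big(1+\frac1M\ln\frac1{1-R}\Big).$$

*Proof:* See Section IV.

**Remark 1.** The sum rule expresses a conflict between precisions. By Lemma 4 with $M=1$, a policy tuned to one large $r$ has $G_i(r)$ of order $1/r$. The upper envelope of the gain curves thus has infinite area, although each curve has bounded area. The proof of Theorem 1(a) uses only that the channel is independent of the noises. It therefore also covers the Markov-modulated erasure rates of [1], with $p$ the arrival frequency of the link.

**Remark 2.** On reliable links, blind scheduling leaves a normalized error of $1-R$ at high precision. By Theorem 3(b), the optimum is $(1-R)^3$ for one monitor and $(1-R)^{1+2/M}$ for $M$ monitors, up to a logarithmic factor. The latter is also the order obtained by staying silent on a small ball for an $M$-dimensional Gaussian vector. In this respect, $M$ widely separated precisions make a scalar source behave as if it had dimension $M$.

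The next corollaries concern the weighted loss and the threshold structure used in [1]. Both hold for every $a$.

**Corollary 1.** *Let $r_1\ge1$ and $r_{i+1}\ge2r_i$, and let $\Phi=\theta R+\frac1M\sum_{i=1}^Mr_iD_i(r_i)$. Replacing any policy by its blind twin increases $\Phi$ by at most $4/M$.*

**Corollary 2.** *Suppose that, for every value of the past and of the seed, the map $x_k\mapsto u_k$ has at most $S$ switching points. Then $g_i(r)\le(S+2)/(2\sqrt r)$.*

*Proof:* See Section IV.

**Remark 3.** By Corollary 2, a policy that attains the gain of Theorem 3(a) needs at least order $L^{M/2}/M$ switching points.

## IV. Derivation of Main Results

### A. Proof of Theorem 1

We fix a link and drop its index. Let $e_k=x_k-\mathsf E[x_k\mid s_{1:k}]$ be the Kalman error without packets, and put $P_k=\mathsf Ee_k^2$ and $P_0=0$. The Kalman recursion gives

$$\rho_k:=1-rP_k=\frac1{1+r(1+a^2P_{k-1})},\qquad \mathsf E[e_k\mid w]=\sum_{j\le k}c_{kj}w_j,\qquad c_{kj}=a^{k-j}\rho_j\cdots\rho_k.\tag{3}$$

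The twin's error $k$ steps after its latest arrival is $P_k$.

*Step 0 (Reduction to one cycle).* For a stopping time $T\in\{1,\dots,n+1\}$ of $w_{1:n}$, define

$$\Gamma(r)=\sum_{k=1}^n\mathsf E\Big[\mathbf 1_{T>k}\Big(P_k-\big(x_k-\mathsf E[x_k\mid s_{1:k},\mathbf 1_{T>k}]\big)^2\Big)\Big].$$

Steps 1–3 will show that

$$\int_0^\infty[\Gamma(r)]_+\,dr\le26\ln(\mathrm e\,\mathsf ET).\tag{4}$$

To deduce part (a), put $h_0=1$. Let $T_m$ be the time from $m$ to the next arrival, or $N-m+1$ if there is none. Let $\mathcal F_m$ be generated by $\zeta$, all channel variables, $w_{1:m}$, and $v_{1:m}$.

Given $\mathcal F_m$, the process $x_{m+k}-a^kx_m$ is a copy of the source, and $T_m$ is a stopping time for it. Let $\Gamma_m$ be the corresponding function $\Gamma$. On $\{h_m=1,T_m>k\}$, the monitor's estimate at time $m+k$ is a function of $\mathcal F_m$ and $s_{m+1:m+k}$. Since the twin has the same law of arrivals,

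$$NG(r)\le\sum_{m=0}^N\mathsf E[h_m\Gamma_m(r)].$$

Now $\sum_m\mathsf Eh_m=pN+1$ and $\sum_mh_mT_m=N+1$. By (4) and Jensen's inequality,

$$N\int_0^\infty[G]_+\,dr\le26(pN+1)\ln\frac{\mathrm e(N+1)}{pN+1}\le26(pN+1)\ln\frac{\mathrm e}p .$$

*Step 1 (Signaling and selection).* Let $\imath_k=\mathsf E[e_k\mid s_{1:k},\mathbf 1_{T>k}]$ be the signaling residual. The error appearing in $\Gamma$ is $e_k-\imath_k$. Orthogonality and $\mathsf Ee_k^2=P_k$ give

$$\Gamma(r)\le\sum_{k=1}^n\mathsf E\imath_k^2+\sum_{k=1}^n\mathsf E\big[\mathbf 1_{T\le k}(e_k^2-P_k)\big].$$

For $l\le k$, put $m_{kl}=\sum_{j\le l}c_{kj}w_j$. The difference $e_k-m_{kl}$ is centered, is independent of $w_{1:l}$, and has variance at most $P_k$. Thus $\mathsf E[\mathbf 1_{T=l}(e_k^2-P_k)]\le\mathsf E[\mathbf 1_{T=l}m_{kl}^2]$, and

$$\int_0^\infty[\Gamma]_+\,dr\le\int_0^\infty\sum_{k=1}^n\mathsf E\imath_k^2\,dr+\mathsf EQ_T,\qquad Q_l:=\sum_{k=l}^n\int_0^\infty m_{kl}^2\,dr,\tag{5}$$

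where $Q_{n+1}=0$.

*Step 2 (The signaling term).* The I-MMSE relation concerns smoothing, so we first pass from filtering to smoothing. Write $x=x_{1:n}$, $s=s_{1:n}$, and $\tilde e=x-\mathsf E[x\mid s]$. By Lemma 1,

$$\mathsf E[\tilde e_k\mid w_{1:k},v_{1:k}]=\kappa_ke_k,\qquad\text{with }\kappa_k\ge\tfrac12\text{ deterministic}.\tag{6}$$

Because $T$ is a stopping time, (6) implies $\kappa_k\imath_k=\mathsf E[\tilde e_k\mid s_{1:k},\mathbf 1_{T>k}]$. Jensen's inequality then gives

$$\sum_k\mathsf E\imath_k^2\le4\,\mathsf E\big\|\mathsf E[\tilde e\mid s,T]\big\|^2=4\big(\operatorname{mmse}(x\mid s)-\operatorname{mmse}(x\mid s,T)\big).$$

For any input with finite second moment, $\frac d{dr}\mathsf I(x;s)=\frac12\operatorname{mmse}(x\mid s)$ [13]. Apply this with and without conditioning on $T$. The integral of the right-hand side over $[0,r]$ is $8(\mathsf I(x;s)-\mathsf I(x;s\mid T))=8\,\mathsf I(T;s)$. The first term in (5) is therefore at most $8\,\mathsf H(T)$.

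*Step 3 (The selection term).* Each $Q_l$ is a nonnegative quadratic form in $w_{1:l}$. By Lemma 1, $\int_0^\infty c_{kj}^2\,dr\le2/(m(m+1))$ with $m=k-j+1$. The trace of $Q_l$ is thus at most

$$\sum_{j=1}^l\ \sum_{m\ge l-j+1}\frac2{m(m+1)}=\sum_{j=1}^l\frac2j\le2\ln(\mathrm el).$$

To bound its eigenvalues, write $x=\Lambda w$ and $\Sigma=\Lambda\Lambda^T$. Let $w^{(l)}$ be $w$ with the entries after the $l$th set to zero. Then $\mathsf E[\tilde e\mid w_{1:l}]=(I+r\Sigma)^{-1}\Lambda w^{(l)}$. By (6), the $k$th entry of this vector is $\kappa_km_{kl}$ for $k\ge l$. Since $\int_0^\infty(I+r\Sigma)^{-2}dr=\Sigma^{-1}$ and $\Lambda^T\Sigma^{-1}\Lambda=I$, we obtain $Q_l\le4\|w^{(l)}\|^2$.

The eigenvalues $\mu_j$ of $Q_l$ therefore lie in $[0,4]$, and $Z_l:=\mathsf E\exp(Q_l/12)$ satisfies

$$\ln Z_l=-\tfrac12\sum_j\ln(1-\mu_j/6)\le\tfrac14\sum_j\mu_j\le\tfrac12\ln(\mathrm el).$$

With $\pi_l=\mathsf P(T=l)$, we have $\mathsf E[\pi_T\exp(Q_T/12)/Z_T]\le\sum_l\pi_l=1$. Taking logarithms and using Jensen's inequality,

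$$\mathsf EQ_T\le12\,\mathsf H(T)+6\ln(\mathrm e\,\mathsf ET).$$

The geometric law maximizes entropy on the positive integers for a given mean, so $\mathsf H(T)\le\ln(\mathrm e\,\mathsf ET)$. This proves (4) and part (a).

*Step 4 (The examples).* In both examples we bound the monitor's error by that of the Kalman filter reset at each arrival.

For (b), condition on the arrival pattern. The noises in slots without an arrival are then independent and centered, with a common variance $\nu$. It satisfies

$$q(1-\nu)=p\big(\mathsf E[w_1^2\mid |w_1|>\tau]-1\big)=p\,\frac{\tau\varphi(\tau)}{\mathsf P(w_1>\tau)}\ge p\tau^2 .$$

The error $k$ steps after an arrival is $P_k-(1-\nu)\sum_jc_{kj}^2$. By (3) and $rP_{k-1}\le1$, we have $c_{kk}\ge1/(2+r)$. Hence $G(r)\ge p\tau^2/(2+r)^2$, which integrates to $p\tau^2/2$. Finally, $\tau^2\sim2\ln(1/R)$ as $R\to0$.

For (c), send $x_k$ in every slot before the first one with $|w_k|\le1$, and stay silent from that slot on. The expected number of packets is below one. The first unsent noise is centered with variance at most $1/3$, and the later ones are unaffected. The $k$th silent slot thus gains at least $\frac23c_{k1}^2$.

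By (3), $\rho_j\ge\exp(-r\,\mathsf Ex_j^2)$. Also $\sum_{j\le k}\mathsf Ex_j^2\le a^{2k+2}/(a^2-1)^2$. Therefore $\int_0^\infty c_{k1}^2\,dr\ge(1-a^{-2})^2/2$ for every $k$, and (c) follows. ∎

### B. Proof of Theorem 2

*Step 1 (Converse).* Let $J$ be the function in Lemma 3. The substitution $t=1/r$ bounds the integral in (a) by $\int_0^{1/r_0}J\le B+q/r_0$. Taking $r_0=K$ shows that (2) forces $\int_1^2\chi\le B+1/K$.

*Step 2 (Construction).* Choose $\epsilon>0$ with $B':=\int_1^2\chi+2\epsilon<B$, and extend $\chi$ by constants outside $[1,2]$. For an integer $m\ge2$, put

$$M=m+2,\qquad\beta_i=\frac{\chi(1+i/m)+\epsilon}m .$$

Fix $m$ so large that these numbers satisfy the hypothesis of Lemma 4, and that $\chi$ varies by at most $\epsilon/2$ over distances $3/m$. Fix $C>1$ so large that $(\chi+\epsilon/2)(\mathrm e^{-1/C}-\mathrm e^{-C})\ge\chi+\epsilon/4$.

Let $L=K^{1/m}$. At time $k$, use the rule of Lemma 4 with squared frequencies

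$$\xi_{i,k}^2=KL^{\,i-2+(k-1)/N},\qquad i=1,\dots,M .$$

The numbers $\ln\xi_{i,k}^2$ form a grid of mesh $(\ln L)/N\to0$ on $[\ln(K/L),\ln(K^2L))$.

*Step 3 (Gain).* Let $r=K^y$, with $K$ so large that $L>C^2$. At each time, at most one index $i$ has $b:=\xi_{i,k}^2/r\in[1/C,C]$. Such an index satisfies $|1+i/m-y|\le3/m$, so $\beta_i\ge(\chi(y)+\epsilon/2)/m$. By Lemma 4, that slot contributes a normalized gain of at least $(1-o(1))\beta_i\,b\,\mathrm e^{-b}$.

In every other slot, using $s_k$ when nothing arrives gives a normalized gain of exactly zero. The sum over the grid is a Riemann sum in $\ln b$. Uniformly in $y$, every link therefore has

$$g(K^y)\ge(1-o(1))\,\frac{\chi(y)+\epsilon/2}{m\ln L}\int_{1/C}^C\mathrm e^{-b}\,db\ge(1-o(1))\,\frac{\chi(y)+\epsilon/4}{\ln K}.$$

This gives (2) for large $K$. ∎

### C. Proof of Theorem 3

Put $t_i=L^{-i}$.

*Step 1 (Part (a)).* By Lemma 3, $J$ is decreasing and log-convex. For each $i$ there is thus $b\ge0$ with $J(t_is)\ge J(t_i)\,\mathrm e^{-b(s-1)}$ for all $s>0$. With $\beta=1-L^{-1/2}$ and $d=L^{1/2}-L^{-1/2}\ge1$,

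$$\int_{t_i/\sqrt L}^{t_i\sqrt L}J(t)\,dt\ge t_iJ(t_i)\int_0^d\mathrm e^{b(\beta-y)}\,dy .$$

If $b\le d^{-1/2}$, the last integral is at least $\sqrt d/\mathrm e$. Otherwise it equals $\mathrm e^{b\beta}(1-\mathrm e^{-bd})/b\ge\mathrm e\beta(1-\mathrm e^{-\sqrt d})$. In both cases it is at least $\mathrm e-o(1)$ as $L\to\infty$, uniformly in $b$.

The intervals of integration do not overlap, and they lie in $(0,L^{-1/2}]$. Hence

$$\sum_{i=1}^Mg_i(r_i)\le\sum_{i=1}^Mt_iJ(t_i)\le\frac{B+L^{-1/2}}{\mathrm e-o(1)},$$

which gives $\Psi_M\ge q-B/(\mathrm eM)$.

Conversely, fix $0<B'<B$. For all large $M$, Lemma 4 applies with $\beta_i=B'/M$, $\eta=1$, and $c=1$. It yields $\Psi_M\le q-B'/(\mathrm eM)$.

*Step 2 (Lower bound in (b)).* Use the function $J_0$ of Lemma 3, and put $y_i=t_iJ_0(t_i)/(1-R)\in(0,1]$. By property (iii) of that lemma, $J_0(t)\ge(1-R)/(t_i/y_i-t_i+t)$ for $t\le t_i$. Therefore

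$$\int_{t_i/L}^{t_i}J_0(t)\,dt\ge-(1-R)\ln(1-y_i+1/L).$$

Summing over $i$ and using property (ii), we get

$$\prod_{i=1}^M(1-y_i+1/L)\ge(1-R)^2\,\mathrm e^{-1/L}.$$

Some $i$ thus has $1-y_i\ge(1-R)^{2/M}-o(1)$. Inequality (7) in Lemma 3 gives the lower bound.

*Step 3 (Upper bound in (b)).* Put $\sigma=(1-R)^{1/M}$. If $\sigma>1/2$, a blind policy achieves $q\le4(\lambda+(1-R)\sigma^2)$.

Otherwise let $d^2=128\ln(1/\sigma)$ and $\Delta_i=d/\sqrt{r_i}$. Stay silent if $x_k$ is within $\sigma\Delta_i/2$ of $\Delta_i\mathbb Z$ for every $i$, and send $x_k$ otherwise. By the equidistribution argument in Lemma 4, the probability of silence tends to $\sigma^M=1-R$. The same vanishing correction as there makes the frequency exactly $R$.

When nothing arrives, monitor $i$ rounds $s_k$ to $\Delta_i\mathbb Z$. In units of $r_i^{-1/2}$, its error is always at most $|v_k|+d/2$, and hence at most $3|v_k|$ if $|v_k|\ge d/4$. If the encoder is silent and $|v_k|<d/4$, the error is at most $\sigma d/2$. Moreover,

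$$\mathsf E[v_k^2\mathbf 1_{|v_k|\ge d/4}]\le\mathrm e^{-d^2/64}\,\mathsf E[v_k^2\mathrm e^{v_k^2/4}]=2^{3/2}\sigma^2 .$$

It follows that $\Psi_M\le\lambda(2+d^2/2)+(1-R)\sigma^2(d^2/4+26)$, which implies the stated bound. ∎

### D. Proof of Corollaries 1 and 2

For Corollary 1, put $t_i=1/r_i$. Since $J$ is decreasing, (1) and Lemma 3 give

$$\sum_ir_iG_i(r_i)\le\sum_it_iJ(t_i)\le2\sum_i\int_{t_i/2}^{t_i}J\le2(B+1)<4 .$$

For Corollary 2, first let $A$ be an interval and $f(s)=\mathsf P(s+v\in A)$, with $v$ standard Gaussian. Then $f'(s)=\mathsf E[v\mathbf 1_A(s+v)]$. The Cauchy–Schwarz inequality bounds $f'^2/f$ both by $1-f$ and by $\mathsf E[v^2\mathbf 1_A(s+v)]$. Integrating the first bound over $A$ and the second over its complement gives $\mathsf J(f)\le\mathsf E|v|+\mathsf E|v|^3=6\varphi(0)$. By scaling, $\mathsf J(\mathbf 1_A*\varphi_t)\le6\varphi(0)/\sqrt t$.

The density $\mu$ in the proof of Lemma 3 has total variation at most $(S+2)\varphi(0)$. Its superlevel sets express it as a mixture of indicators of intervals, with total weight at most $(S+2)\varphi(0)/2$. Subadditivity gives $tJ(t)\le\frac3{2\pi}(S+2)\sqrt t$, and the claim follows. ∎

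## V. Numerical Example

Suppose the precision of a monitor may be anywhere in $[10^3,10^6]$. By Theorem 2(a) and (1), the relative improvement $G_i/\bar D_i$ that one policy guarantees over this range is at most $1.001\,(B/q+10^{-3})/\ln10^3$.

The table evaluates this bound. The two erasure rates, and the frequency $0.065$, are taken from the satellite example in [1].

| $\lambda$ | $R$ | $B$ | Guaranteed improvement at most |
|---|---|---|---|
| 0.1 | 0.065 | 0.084 | 1.4% |
| 0.3 | 0.065 | 0.042 | 0.7% |
| 0.1 | 0.5 | 0.427 | 11.3% |
| 0.3 | 0.5 | 0.199 | 4.5% |

These limits apply to every scheduling metric and every decoder.

## VI. Conclusions

For a scalar source that is not unstable, the gain from data-dependent broadcasting has bounded area as a function of the monitor's private precision. At high precision the budget is exactly $B$, and multiscale schedules distribute it as desired over a wide range. The constant 26 is not optimized, and the exact constants concern only the stated high-precision limits. Sharp constants at low precision, vector sources, and noisy encoders remain open.

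## VII. Appendix

The first lemma concerns the Kalman filter and smoother.

**Lemma 1.** *If $|a|\le1$, then (6) holds, and $|c_{kj}|\le(1+rm(m+1)/2)^{-1}$ with $m=k-j+1$.*

*Proof:* The vector $s_{k+1:n}$ is a linear function of $x_k$ plus Gaussian noise independent of $(w_{1:k},v_{1:k})$. Let $I_k$ be the precision it provides about $x_k$. Fusing it with the filter gives $\kappa_k=1/(1+P_kI_k)$, where

$$I_n=0,\qquad I_{k-1}=a^2\,\frac{I_k+r}{1+I_k+r}.$$

Let $P_*>0$ solve $rP_*(1+P_*)=1$. For $a^2=1$, the recursions for $P_k$ and $I_k$ have the fixed points $P_*$ and $1/(1+P_*)$. Both recursions start from zero and are increasing in their argument and in $a^2$. Thus $P_kI_k\le P_*/(1+P_*)<1$, which proves (6).

The second claim is immediate for $a=0$. Otherwise put $y_m=|a|^{1-m}/(\rho_1\cdots\rho_m)$, so that $y_0=|a|$ and $y_1=1+r$. Since $P_k$ increases with $k$, $\rho_k$ decreases, and $|c_{kj}|\le1/y_m$. From (3), $1/\rho_{m+1}=1+r+a^2-a^2\rho_m$. Therefore

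$$y_{m+1}+y_{m-1}=\frac{1+r+a^2}{|a|}\,y_m\ge(2+r)y_m .$$

Induction gives $y_m-y_{m-1}\ge mr$ and $y_m\ge1+rm(m+1)/2$. ∎

The next lemma collects known facts.

**Lemma 2.** *Let $X$ be real with finite variance, and let $v$ be an independent standard Gaussian variable. Let $j(t)$ be the Fisher information of $Y_t=X+\sqrt t\,v$. For $t>0$:*

1. *$\operatorname{mmse}(X\mid Y_t)=t-t^2j(t)$ and $\frac d{dt}\mathsf h(Y_t)=j(t)/2$ (see [13]).*
2. *$1/j(t)-t$ is nondecreasing [15].*
3. *$\ln j(t)$ is convex [17].*

The last fact can also be checked from [16]. Let $\phi$ be the log-density of $Y_t$, and put $U=\phi'''+2\phi'\phi''+\phi'^3/3$. The identities there give $j'=-\mathsf E\phi''^2$ and $j''\ge\mathsf EU^2$. Integration by parts gives $\mathsf E[\phi'U]=j'$, so $j'^2\le jj''$.

The following lemma bounds all monitors through one function.

**Lemma 3.** *For every $a$ and every policy there is a positive function $J$ on $(0,\infty)$, common to all links, such that:*

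- *(i) $g_i(1/t)\le tJ(t)\le q$;*
- *(ii) $\int_0^tJ\le B+qt$;*
- *(iii) $q/J(t)-t$ is nondecreasing;*
- *(iv) $\ln J$ is convex.*

*There is also a positive function $J_0\le(1-R)/t$ that satisfies (ii) and (iii) with $(q,B)$ replaced by $(1-R,-2\ell(1-R))$, and for which*

$$\frac{D_i(1/t)}t\ge\frac\lambda{1+t}+(1-\lambda)\big(1-R-tJ_0(t)\big).\tag{7}$$

*Proof:* Condition on the seed and on all variables before time $k$. Then $u_k=u(w_k)$ for some function $u$. On every link, the probability of no arrival given $w_k=w$ is $f(w)=1-(1-\lambda)u(w)$.

Put $\mu=f\varphi$ and $m=\int\mu$. Let $\langle\cdot\rangle$ denote the average over $k$ and over the conditioning variables, so that $\langle m\rangle=q$. Terms with $m=0$ contribute nothing below. Define $J(t)=\langle\mathsf J(\mu*\varphi_t)\rangle$.

When nothing arrives, the estimate depends only on the conditioning variables and $w_k+\sqrt t\,v_k$. By Lemma 2,

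$$D_i(1/t)\ge\Big\langle\inf_\psi\mathsf E\big[f(w)\big(w-\psi(w+\sqrt t\,v)\big)^2\big]\Big\rangle=tq-t^2J(t)\ge0 .$$

This is (i).

For (ii), let $X$ have density $\mu/m$. Direct computation gives

$$2\mathsf h(X)=\ln2\pi+\mathsf EX^2-\frac2m\big(\mathsf E\ell(f(w))-\ell(m)\big).$$

Comparison with $\varphi$ gives $2\mathsf h(Y_t)\le\ln2\pi+\mathsf EX^2+t$. Also $\mathsf h(Y_s)\ge\mathsf h(X)$ for all $s>0$. Lemma 2 therefore yields

$$\int_0^t\mathsf J(\mu*\varphi_s)\,ds\le2\big(\mathsf E\ell(f(w))-\ell(m)\big)+mt .$$

Now average, using $\langle\mathsf E\ell(f(w))\rangle=R\,\ell(\lambda)$ and $\langle\ell(m)\rangle\ge\ell(q)$.

For (iii), Lemma 2 gives $j(t)\le j(s)/(1+(t-s)j(s))$ for $s<t$. The right-hand side is concave in $j(s)$, so the inequality survives averaging with weights $m/q$. For (iv), mixtures of log-convex functions are log-convex by Hölder's inequality.

Finally, define $J_0$ in the same way from $f_0=1-u$. We have $f=\lambda+(1-\lambda)f_0$, and the infimum above is superadditive in $f$. This gives (7). ∎

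The last lemma constructs the multiscale schedule.

**Lemma 4.** *For $0<B'<B$ there is $\beta_0>0$ with the following property. Let $\beta_1,\dots,\beta_M\in(0,\beta_0]$ have sum at most $B'$, and put $\xi_i^2=\eta L^i$ with $\eta\ge1$. At each time $k$ there is a randomized rule, depending on the source only through $x_k$, that sends $x_k$ with overall probability $R$. Under this rule, a monitor of precision $r=\xi_i^2/c^2$ has an estimate $\hat x_k$ with*

$$q-r\,\mathsf E(x_k-\hat x_k)^2\longrightarrow\beta_i\,c^2\mathrm e^{-c^2}\qquad(L\to\infty).$$

*The convergence is uniform in $k$, in $\eta$, and in $c$ on compact subsets of $(0,\infty)$.*

*Proof:* We build a martingale in $[\lambda,1]$ that spends the budget in small increments, one for each scale.

Choose $\delta\in(0,1)$ with $B'':=B'/(1-\delta)<B$. Consider the laws of variables $F\in[\lambda,1]$ with mean $q$ and $\mathcal E(F):=2(\mathsf E\ell(F)-\ell(q))\le B''$. They form a weakly compact set. None is supported on $\{\lambda,1\}$, because that law has $\mathcal E=B$. Hence $\mathsf E[(F-\lambda)^2(1-F)^2/F]\ge c_0>0$ on this set. Put $\beta_0=c_0\delta^2/2$.

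Let $\Theta_1,\dots,\Theta_M$ be independent uniform angles, and define

$$F_0=q,\qquad F_i=F_{i-1}+\alpha_i\cos\Theta_i,\qquad\alpha_i=\delta_i(F_{i-1}-\lambda)(1-F_{i-1}).$$

The constant $\delta_i>0$ is chosen so that $\mathsf E[\alpha_i^2/F_{i-1}]=2\beta_i$.

If $\mathcal E(F_{i-1})\le B''$, then $\delta_i\le\delta$. Consequently $F_i\in(\lambda,1)$ and $F_i\ge(1-\delta)F_{i-1}$. Since $\ell''(y)=1/y$, Taylor's theorem gives

$$\mathcal E(F_i)\le\mathcal E(F_{i-1})+\frac{\beta_i}{1-\delta}.$$

By induction, $\mathcal E(F_i)\le B''$ for all $i$. The construction is thus well defined, and each $F_i$ is a trigonometric polynomial in the first $i$ angles.

The encoder transmits with probability

$$\frac{1-F_M(\xi_1x_k,\dots,\xi_Mx_k)}{1-\lambda},$$

so the conditional probability of no arrival is $F_M$.

The variable $x_k$ is Gaussian with variance at least one. For every nonzero $n\in\mathbb Z^M$, its characteristic function at $n\cdot\xi$ has modulus at most $\exp(-(n\cdot\xi)^2/2)$, which tends to zero. The angles $\xi_jx_k$ therefore converge jointly in law to $\Theta_{1:M}$, along any sequence of $k$ and $\eta$ with $L\to\infty$.

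In particular, the transmission probability tends to $R$. We make it exactly $R$ by overriding the rule with a constant decision with vanishing probability. This does not affect the limits below.

When a packet arrives, the monitor outputs $x_k$. Otherwise it outputs $s_k-\psi/\sqrt r$, where

$$\psi=\omega\,\frac{\alpha_i}{F_{i-1}}(\xi_1s_k,\dots,\xi_{i-1}s_k)\,\sin(\xi_is_k),\qquad\omega=c\,\mathrm e^{-c^2/2}.$$

The normalized gain is $\mathsf E[F_M(2v_k\psi-\psi^2)]+o(1)$, and $\psi$ is bounded. We have $\xi_is_k=\xi_ix_k+cv_k$, while $\xi_js_k-\xi_jx_k\to0$ for $j<i$.

In the limit, averaging over $\Theta_{i+1:M}$ replaces $F_M$ by $F_i$. The gain thus converges to

$$\mathsf E\Big[(F_{i-1}+\alpha_i\cos\Theta_i)\Big(\frac{2\omega\alpha_i}{F_{i-1}}\,v\sin(\Theta_i+cv)-\frac{\omega^2\alpha_i^2}{F_{i-1}^2}\sin^2(\Theta_i+cv)\Big)\Big].$$

Average over $\Theta_i$ and use $\mathsf E[v\sin cv]=\omega$. The result is $\frac12\omega^2\,\mathsf E[\alpha_i^2/F_{i-1}]=\beta_ic^2\mathrm e^{-c^2}$. The argument applies along every sequence on which $c$ converges, which gives the uniformity. ∎
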